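# Outliving the Demonstrator: Imitation Learning from Truncated Demonstrations with a Novelty Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

An imitation learner must often act for much longer than its demonstrations last. Zhao et al. (2025) report that adding curiosity to imitation can beat the demonstrator from a tenth of a single life, but their guarantee assumes complete demonstrations. We study how far truncated demonstrations can be extrapolated. The setting is any time-homogeneous MDP with finitely many actions, and a finite class $\Pi$ of stationary Markov policies that contains the intended one. No rank, mixing or eluder condition is imposed.

We prove that behavior cloning reproduces the intended policy, for any length of time, until a count-based exploration bonus accumulated within the episode exceeds a budget $B$. At constant accuracy this takes $e^{O(B+1)}\log|\Pi|$ demonstrations of length $O(\ell(B+1))$, where $\ell$ is the offset added to the counts. For deterministic policies, the demonstrator may also err at rate $1/(2\ell)$. With longer demonstrations and rarer errors the coefficient of $B$ in the exponent approaches one, and in the worst case it cannot be smaller.

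Suppose further that the dynamics are known, and that the true return is $\lambda$ times the bonus plus an unknown term in $[0,1]$. Switching to curiosity at $B=1/(\lambda\kappa)$ then earns a $1-\kappa$ fraction of the intended policy's full-horizon return, up to a small additive error. Exponential dependence on $1/(\lambda\kappa)$ is necessary. Both upper bounds follow from a new inequality for general Markov chains.

## 1 Introduction

Imitation learning replaces a reward function by demonstrations. Its standard guarantees concern demonstrations that last as long as the task. In practice, recordings are cut short, and demonstrators make mistakes that end their episodes. A learner that is to outperform such a demonstrator must act well during a period for which it has no data.

Zhao et al. (2025) study this situation with ILDE, which adds two exploration rewards to an imitation reward. On Atari, ILDE exceeds its demonstrator using 10% of one life, and in one game it is also shown to tolerate corrupted actions. The authors conjecture that uncertainty regularization helps a learner surpass the expert. They name two causes: extrapolation of the intention behind the demonstration, and alignment of the true reward with novelty. Their regret bound assumes full-length demonstrations and quantifies neither cause.

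We show that one quantity governs both. Consider a bonus $1/(\ell+\text{number of earlier visits})$, extended to general state spaces by pseudo-counts. With $n$ short demonstrations, cloning remains reliable until this bonus sums to about $\log(n/\log|\Pi|)$, however long that takes. An episode on which cloning fails has therefore, with high probability, collected a lot of novelty. If novelty is rewarded, those are the episodes on which curiosity can take over at little relative cost.

Our results assume a time-homogeneous MDP and a finite, realizable class of stationary Markov policies. They are as follows.

- **An extrapolation inequality (Theorem 4.1).** In any Markov chain, we bound the probability that an event occurs before the bonus exceeds $B$. The bound is roughly $e^{B}$ times the probability that the event occurs during one short life.
- **Cloning from truncated demonstrations (Theorem 4.2).** Given long enough prefixes, the sample size depends on the budget and not on the horizon. Stochastic policies are covered for exact prefixes, and deterministic policies for noisy ones. If the transition laws met in one episode have an envelope of bounded mass, the cost of full-horizon imitation is polynomial in the horizon (Corollary 4.4).
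- **A provable role for curiosity (Theorem 4.6).** With known dynamics and a return that includes the bonus, imitation followed by curiosity nearly matches the intended policy over the whole horizon. Neither component suffices alone.
- **Lower bounds (Section 5).** The exponential costs are necessary in the worst case, even with known dynamics.

## 2 Related Work

**Imitation learning beyond the expert.** Known ways to exceed a demonstrator use sign information about the reward (Syed & Schapire, 2007), rankings (Brown et al., 2019), or curiosity (Yu et al., 2020; Zhao et al., 2025). Following a guide policy and then exploring is the scheme of Uchendu et al. (2023). Our contribution to it is a rule for when to switch, with a guarantee.

**Theoretical guarantees for imitation learning.** Foster et al. (2024) analyze log-loss cloning, and Xu et al. (2024) analyze adversarial imitation with general function approximation. Both use complete demonstrations. Sriraman et al. (2026) show that offline demonstrations with error rate $p$ cost a factor of about $(1-p)^{-H}$, and that this is tight in general. For deterministic stationary policies, we replace the exponent $pH$ by a multiple of the cumulative bonus. With $\ell=1/(2p)$, that bonus is at most $2pH$ and can be logarithmic in $H$.

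**Extrapolation in time.** The closest work is Dann et al. (2021). They extrapolate expected rewards in a rank-$d$ MDP at cost $H^{O(d)}$, using the Cayley–Hamilton theorem. Our lower bound adapts their slowly advancing chain. Yao (2002) proves a related growth bound for absorption times of finite chains. These results depend on the dimension of the whole model. Ours applies at infinite rank and depends only on the trajectory that occurs.

**Exploration bonuses.** Pseudo-counts are due to Bellemare et al. (2016), and Henaff et al. (2022) study bonuses computed within an episode. Our bonus has the algebraic form of the $L_1$-coverage objective of Amortila et al. (2024). Proposition 4.3(i) uses the potential argument of Xie et al. (2023). Those works use such quantities to guide or analyze exploration, whereas we use them to bound extrapolation error.

## 3 Preliminaries

We consider an MDP $(\mathcal S,\mathcal A,P,\rho)$. The state space is standard Borel, the action set is finite, the kernel $P$ does not depend on time, and $\rho$ is the initial law. An episode consists of $H$ pairs $z_t=(s_t,a_t)$. We write $R$ for an arbitrary measurable function from episodes to $[0,1]$, such as a normalized sum of rewards.

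**Assumption 3.1 (Truncated demonstrations).** The learner knows a finite class $\Pi$ of stationary Markov policies that contains the *intended policy* $\pi^\star$. It receives $n$ i.i.d. demonstrations of one of two kinds.

- **(E) Exact prefixes.** Each demonstration is the first $L$ steps of $\pi^\star$. Policies may be stochastic, and we set $p=0$.
- **(N) Noisy prefixes.** The policies in $\Pi$ are deterministic. Given the past and the current state, the demonstrator plays $\pi^\star(s_t)$ with probability at least $1-p$. Otherwise it plays any other action or loses its life. A lost life is recorded as the action $\bot$ and ends the demonstration. At most $L$ steps are recorded.

**Definition 3.2 (Episodic bonus).** Fix an offset $\ell\ge4$. Let $Q_0,Q_1,\dots$ be probability measures with densities $f_0,f_1,\dots$ relative to a common dominating measure. For $t\ge1$, set

$$
\beta_t=\int\frac{f_t^2}{\ell f_t+\sum_{u<t}f_u},\qquad \Gamma_t=\sum_{u=1}^t\beta_u,\qquad \Gamma_0=0,
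$$

with $0/0=0$. For an MDP trajectory we take $Q_0=\rho$ and $Q_t=P(\cdot\mid z_t)$.

**Remark 3.3.** Equivalently, $\beta_t=\mathbb E_{x\sim Q_t}[1/(\ell+N_t(x))]$ for the pseudo-count $N_t=\sum_{u<t}f_u/f_t$. Thus $\beta_t\le1/\ell$, and the dominating measure is immaterial. In a deterministic MDP with a fixed start, $N_t(s_{t+1})$ is the number of earlier visits to $s_{t+1}$. If the states are i.i.d. noise, then $\beta_t=1/(\ell+t)$, even when no state ever repeats.

Given a budget $B\ge0$, define

$$
\sigma=\min\{t\ge1:\Gamma_t>B\}\wedge H .
$$

The event $\{t\le\sigma\}=\{t\le H,\ \Gamma_{t-1}\le B\}$ is determined before step $t$.

## 4 Imitation Learning with a Novelty Budget (ILNB)

### 4.1 Algorithm

> **Algorithm 1 (ILNB).** Input: demonstrations, class $\Pi$, offset $\ell$, budget $B$.
>
> 1. Let $\hat\pi\in\Pi$ minimize the total loss over all recorded pairs $(s,a)$. The loss is $-\log\pi(a\mid s)$ in case (E) and $\mathbf 1\{a\ne\pi(s)\}$ in case (N).
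> 2. Output the policy $\pi_{\rm out}$ that acts as follows at step $t$.
>    - If $\Gamma_{t-1}\le B$, it draws $a_t$ from $\hat\pi(\cdot\mid s_t)$.
>    - Otherwise it acts to maximize the expectation of $\Gamma_H$ given the history.

**Imitation module.** Line 1 is ordinary behavior cloning. It uses neither the dynamics nor $\ell$ and $B$, so its guarantee holds for the best admissible choice of these parameters.

**Curiosity module.** Line 2 uses the dynamics but no reward. A maximizing history-dependent policy exists by backward induction.

### 4.2 Theoretical Analysis

The main tool concerns a time-homogeneous Markov chain $(z_t)_{t\ge1}$ on a standard Borel space whose transitions carry flags $\xi_t\in\{0,1\}$. Given the past, $(\xi_t,z_{t+1})$ is drawn from a fixed kernel at $z_t$. Let $Q_0$ be the law of $z_1$, and let $Q_t$ be the conditional law of $z_{t+1}$. Define $\Gamma_t$ from these measures, and let $T$ be the first $t$ with $\xi_t=1$.

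**Theorem 4.1 (Extrapolation inequality).** For every such chain and all $\ell\ge4$, $\eta\in(0,1]$ and $B\ge0$,

$$
\mathbb P\big(T<\infty,\ \Gamma_{T-1}\le B\big)\ \le\ 3\,e^{(1+\eta)B}\,\Big(\mathbb E\big[(1+\eta/\ell)^{-T}\big]\Big)^{1-2/\ell}.
$$

The expectation on the right is the probability of seeing a flag during an independent geometric lifetime of mean $\ell/\eta$. The left side has no time limit. In the next theorem, a flag marks a disagreement with the intended policy.

**Theorem 4.2 (Cloning within the budget).** Suppose Assumption 3.1 holds. Fix $\ell\ge4$, $\eta\in(0,1]$, $B\ge0$ and $\varepsilon,\delta\in(0,1)$. Let $\varepsilon_0=\varepsilon$ in case (N) and $\varepsilon_0=\varepsilon^2/25$ in case (E), and put

$$
\Psi=\Big(\frac{3e^{(1+\eta)B}}{\varepsilon_0}\Big)^{\ell/(\ell-2)}.
$$

Assume that

$$
p\le\frac{\eta}{2\ell},\qquad L\ge\frac{2\ell}{\eta}\log(2\Psi),\qquad n\ge12\,\Psi\log\frac{|\Pi|}{\delta}. \tag{1}
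$$

Then with probability at least $1-\delta$, for every horizon $H$, the laws of $(z_1,\dots,z_\sigma)$ under $\hat\pi$ and $\pi^\star$ are within total variation distance $\varepsilon$.

Structural assumptions serve only to bound how fast the budget is spent.

**Proposition 4.3 (Size of the bonus).** The following hold for each trajectory $Z=(z_1,\dots,z_H)$.

(i) If $\int\max_{1\le t\le H}f_t\le C$, then

$$
\Gamma_H\le C\log\Big(1+\frac{H}{C(\ell-1)}\Big).
$$

The hypothesis holds if the measures $P(\cdot\mid z_t)$ lie below a common measure of mass $C$, or if they span a space of dimension at most $C$.

(ii) Suppose, as in Zhao et al. (2025), that a class $\mathcal F$ contains $PV$ for every measurable $V:\mathcal S\to[-H,H]$. For $0<\lambda_{\rm ED}\le H$, let

$$
D_t^2=\sup_{F,F'\in\mathcal F}\frac{(F-F')^2(z_t)}{\sum_{1\le u<t}(F-F')^2(z_u)+\lambda_{\rm ED}} .
$$

Then $\Gamma_H\le2\sum_{t\le H}\min(1,D_t^2)$, which is twice the generalized eluder dimension of the single trajectory $Z$.

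**Corollary 4.4 (Full-horizon imitation).** Suppose Assumption 3.1 holds, and that $\int\max_{1\le t\le H}f_t\le C$ with probability at least $1-\varepsilon$ under $\pi^\star$. In each case below, with probability at least $1-\delta$, the full episodes of $\hat\pi$ and $\pi^\star$ are within total variation distance $2\varepsilon$.

(a) *Noise.* In case (N) with $p\le1/8$, set $\Psi=9\varepsilon^{-2}(1+H/(3C))^{4C}$. It suffices that $L\ge8\log(2\Psi)$ and $n\ge12\Psi\log(|\Pi|/\delta)$.

(b) *Truncation.* Let $p=0$, fix $C$ and $\varepsilon$, and let $K=H/L\to\infty$ with $L\ge\log^4K$. Then $n=K^{C+o(1)}\log(|\Pi|/\delta)$ demonstrations suffice.

**Remark 4.5.** The corollary covers models of infinite rank. For a scalar system $s_{t+1}=F(s_t,a_t)+\mathcal N(0,1)$ with any measurable $|F|\le D$, one may take $C=1+2D/\sqrt{2\pi}$. If each episode takes place in one of infinitely many mazes, one may take $C$ to be the largest number of state-action pairs in a single maze.

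We now turn to tasks that reward novelty. For $\lambda>0$, let

$$
J(\pi)=\mathbb E_\pi[R+\lambda\Gamma_H],
$$

where $R$ is unknown and need not belong to any function class. Let $\pi^\circ$ follow $\pi^\star$ through step $\sigma$ and the curiosity module afterwards. Then $\Delta=\mathbb E_{\pi^\circ}\Gamma_H-\mathbb E_{\pi^\star}\Gamma_H\ge0$ is the bonus that $\pi^\star$ leaves uncollected after $\sigma$.

**Theorem 4.6 (Imitation followed by curiosity).** Suppose the conditions of Theorem 4.2 hold with $B>0$, and the dynamics are known. With probability at least $1-\delta$, simultaneously for all $R$ and all $\lambda>0$,

$$
J(\pi_{\rm out})\ \ge\ \Big(1-\frac1{\lambda B}\Big)J(\pi^\star)+\lambda\Delta-\varepsilon\Big(1+\frac{\lambda H}{\ell}\Big). \tag{2}
$$

If $\lambda B\ge1$, then also

$$
\sup_R\ \big\{\mathbb E_{\pi^\star}R-\mathbb E_{\pi_{\rm out}}R-\lambda\,\mathbb E_{\pi_{\rm out}}\Gamma_H\big\}\le\varepsilon. \tag{3}
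$$

**Remark 4.7.** Choosing $B=1/(\lambda\kappa)$ gives the ratio $1-\kappa$ in (2). The benchmark is the error-free policy run for all $H$ steps, whose return can be $H/L$ times the return recorded in a demonstration. The learner also exceeds $\pi^\star$ itself whenever $\lambda\Delta$ outweighs the two losses in (2). The left side of (3) is the uncertainty-regularized loss of Zhao et al. (2025), with $\Gamma_H$ as the intrinsic reward and an unrestricted reward class.

## 5 Lower Bounds

**Theorem 5.1.** Let $1\le M\le H$, $m\ge1$ and $L\ge1$ be integers, and let $p\in[0,1)$ and $\varepsilon\in(0,1/16]$. Put $x=\max\{H/(eL),\,pH/M\}$. There is a known MDP with only $M$ distinct next-state laws, whose actions do not affect transitions, and a class of $2^m$ deterministic policies, with the following property. If

$$
n\le\frac{m\,x^M}{32\,\varepsilon},
$$

then for every learner there are a $\pi^\star\in\Pi$, a demonstrator of type (N) and a return $R$ such that the learned policy $\pi$ satisfies $\mathbb E_{\pi^\star}R-\mathbb E_\pi R>\varepsilon$ with probability at least $1/7$.

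**Corollary 5.2.** Let $\delta<1/7$. The following hold for every demonstration length $L$.

(i) Let $\ell\ge4$, $\eta\in(0,1]$, $p=\eta/(2\ell)$, $H\ge M/p$ and $\varepsilon\le1/16$. Set $B=M\log(1+H/(M(\ell-1)))$. In the worst case, any learner that attains the conclusion of Theorem 4.2 needs

$$
n>(\eta/4)^M\,e^B\,\frac{\log_2|\Pi|}{32\,\varepsilon}.
$$

Letting $H\to\infty$ shows that the coefficient of $B$ in the exponent cannot be less than one.

(ii) Let $\ell\ge4$ be an integer, $p=1/(2\ell)$, $\kappa\le1/64$, $M=\lfloor1/(128\lambda\kappa)\rfloor\ge1$ and $H=4M\ell$. In the worst case, guaranteeing $J(\pi)\ge(1-\kappa)J(\pi^\star)-1/32$ with probability $1-\delta$ needs $n>2^{M-1}\log_2|\Pi|$.

**Remark 5.3 (Both modules are needed).** Consider a deterministic corridor of $L$ states followed by a fork. One branch is absorbing, and the other visits fresh states forever. Both choices fit every demonstration, so cloning may select the absorbing branch for any $n$. That branch has $\Gamma_H\le(L+1)/\ell+\log(1+H/\ell)$, against $H/\ell$ on the other.

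Conversely, in a one-state MDP all policies receive the same bonus, so only demonstrations can identify the rewarded action. Some alignment is also needed. If $\lambda=0$ and $R$ rewards an unknown branch of the fork, no learner can guarantee more than half of the intended return in expectation.

## 6 Conclusion

The number of truncated demonstrations that suffices to follow an intended policy is controlled by the novelty of its episodes, and the exponential dependence is sharp in the worst case. When the task rewards the same novelty, curiosity covers the episodes that cloning cannot. This gives a quantitative form to the two explanations offered by Zhao et al. (2025).

**Limitations.** We do not analyze ILDE itself, whose curiosity reward is the prediction error of a learned model. Our curiosity module assumes known dynamics and need not be computationally efficient. The upper bounds require realizability, and the noisy case requires deterministic policies and $p\le1/8$. The bounds need not be tight on each individual MDP. On deterministic trajectories that never repeat a state, the bonus grows linearly in time and the cloning guarantee gives no saving.

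## A Proof of Theorem 4.1

We track the probability of seeing a flag during a short life started at the current state. The proof shows that a power of this function, with exponent slightly below one, can accumulate only as fast as the bonus allows.

Set $\omega=\eta/\ell$, $c=1+\eta$ and $\alpha=c/\ell$, so that $\alpha\le2/\ell\le1/2$. Let $\mathcal G_t$ be generated by $z_1,\dots,z_t$ and $\xi_1,\dots,\xi_{t-1}$, with $\mathcal G_0$ trivial. Then $Q_t$ and $\Gamma_t$ are $\mathcal G_t$-measurable. We write $Q_tF=\int F\,dQ_t$. Define

$$
g(z)=\mathbb E\big[(1+\omega)^{-T}\mid z_1=z\big]\in[0,1],\qquad g_0=Q_0g .
$$

Conditioning on one transition gives, for $t\ge1$,

$$
(1+\omega)\,g(z_t)=\mathbb E\big[\xi_t+(1-\xi_t)g(z_{t+1})\mid\mathcal G_t\big]\ \ge\ Q_tg . \tag{4}
$$

Let $h=g^{1-\alpha}$ and $\mu_t=Q_th$, and define the potential

$$
S_t=\sum_{u=0}^{t-1}\mu_u+(\ell+\eta)\,h(z_t),\qquad t\ge1 .
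$$

**Lemma A.1 (Growth of the potential).** For every $t\ge1$, $\mathbb E[S_{t+1}\mid\mathcal G_t]\le(1+c\beta_t)S_t$.

*Proof.* Put $w_t=(Q_tg)^{1-\alpha}$ and $v_t=(Q_t\sqrt h)^2$. Jensen's inequality and (4) give

$$
\ell\mu_t\le\ell w_t\le\ell(1+\omega)h(z_t)=(\ell+\eta)h(z_t). \tag{5}
$$

The exponents satisfy

$$
1-\alpha=\frac{2\alpha}{1+\alpha}\cdot\frac{1-\alpha}{2}+\frac{1-\alpha}{1+\alpha}\cdot1,
$$

and the two weights sum to one. Hölder's inequality and the weighted AM–GM inequality therefore yield

$$
\mu_t\le v_t^{\alpha/(1+\alpha)}\,w_t^{1/(1+\alpha)}\le\frac{\alpha v_t+w_t}{1+\alpha}.
$$

Multiplying by $\ell(1+\alpha)=\ell+c$ gives $(\ell+c)\mu_t\le cv_t+\ell w_t$. By (5),

$$
\mathbb E[S_{t+1}\mid\mathcal G_t]=\sum_{u<t}\mu_u+(\ell+c)\mu_t\le S_t+cv_t .
$$

Finally, the Cauchy–Schwarz inequality and (5) give

$$
v_t=\Big(\int\sqrt h\,f_t\Big)^2\le\beta_t\int h\,\Big(\ell f_t+\sum_{u<t}f_u\Big)=\beta_t\Big(\ell\mu_t+\sum_{u<t}\mu_u\Big)\le\beta_tS_t .\qquad\blacksquare
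$$

**Lemma A.2.** For every finite $H$, $\mathbb P(T\le\sigma)\le g_0+\omega\,\mathbb ES_\sigma$.

*Proof.* Let $Y_t=\mathbf 1\{T<t\}+\mathbf 1\{T\ge t\}g(z_t)$. The equality in (4) gives $\mathbb E[Y_{t+1}\mid\mathcal G_t]\le Y_t+\omega g(z_t)$. Also $\mathbb EY_1=g_0$ and $Y_{\sigma+1}\ge\mathbf 1\{T\le\sigma\}$. Summing the increments over $t\le\sigma$ yields

$$
\mathbb P(T\le\sigma)\le g_0+\omega\,\mathbb E\sum_{t\le\sigma}g(z_t).
$$

Since $g\le h$ and $\{t\le\sigma\}\in\mathcal G_{t-1}$, the last expectation is at most $\mathbb E\sum_{t\le\sigma}\mu_{t-1}\le\mathbb ES_\sigma$. $\blacksquare$

*Proof of Theorem 4.1.* By Lemma A.1, $S_te^{-c\Gamma_{t-1}}$ is a nonnegative supermartingale. The stopping time $\sigma$ is bounded, and $\Gamma_{\sigma-1}\le B$. Optional stopping and Jensen's inequality give

$$
\mathbb ES_\sigma\le e^{cB}\,\mathbb ES_1=e^{cB}(\ell+c)\mu_0\le e^{cB}(\ell+c)\,g_0^{1-\alpha}.
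$$

We have $\omega(\ell+c)=\eta(1+\alpha)\le3/2$ and $g_0\le1$. Lemma A.2 now yields

$$
\mathbb P(T\le\sigma)\le g_0+\tfrac32e^{cB}g_0^{1-\alpha}\le3e^{cB}g_0^{1-2/\ell}.
$$

Since $\{T\le\sigma\}=\{T\le H,\ \Gamma_{T-1}\le B\}$, letting $H\to\infty$ completes the proof. $\blacksquare$

**Remark A.3 (Counting the demonstrations).** The bonus can also treat demonstrated states as familiar, as the curiosity reward of ILDE does. Add to $\sum_{u<t}Q_u$ the measure $k\sum_{t\le\ell}\operatorname{Law}(z_t)$, which represents the expected visits of $k$ short prefixes. Add the integral of $h$ against this measure to $S_t$. That integral is at most $ek\ell\mu_0$, because $\mathbb Eh(z_t)\le(1+\omega)^{t-1}\mu_0$ by (5). Both lemmas hold unchanged, so Theorem 4.1 holds for this smaller bonus with an extra factor $1+3k$.

## B Proof of Theorem 4.2

The two lemmas below are variants of standard likelihood and Hellinger-process arguments (Jacod & Shiryaev, 2003; Foster et al., 2024).

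Fix $\pi\in\Pi$ and let

$$
\phi(s)=1-\sum_a\sqrt{\pi(a\mid s)\,\pi^\star(a\mid s)} .
$$

Run $\pi^\star$ without errors. Given the trajectory, draw independent flags $\xi_t\sim\operatorname{Bernoulli}(\phi(s_t))$, and let $T_\pi$ be the first flagged step. Write $\mathbb P^\star$ and $\mathbb E^\star$ for this law.

The pairs $z_t$ form a flagged Markov chain. Its initial and conditional densities are $f_t(s)\pi^\star(a\mid s)$. The factor $\pi^\star$ cancels in the pseudo-count, so the bonus of this chain is the MDP bonus of Definition 3.2. Set

$$
U_t=\prod_{j\le t}\sqrt{\frac{\pi(a_j\mid s_j)}{\pi^\star(a_j\mid s_j)}},\qquad W_t=\prod_{j\le t}(1-\phi(s_j)).
$$

Here $W_t$ is the conditional probability of $\{T_\pi>t\}$ given the trajectory.

**Lemma B.1 (Error during a short life).** Suppose $p\le1/8$, and let $u(\pi)=\mathbb E^\star[(1-p)^{T_\pi-1}\mathbf 1\{T_\pi\le L\}]$. With probability at least $1-\delta$,

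$$
u(\hat\pi)\le\frac{6\log(|\Pi|/\delta)}{n}.
$$

*Proof.* By a union bound, it suffices to show that a fixed $\pi$ has loss at most that of $\pi^\star$ with probability at most $e^{-nu(\pi)/6}$.

*Case (E).* If $W_t=0$, then $U_t=0$ almost surely. With $0/0=0$, the ratio $U_t/W_t$ is a nonnegative supermartingale starting at one. By Cauchy–Schwarz,

$$
\mathbb E^\star\sqrt{U_L}\le\big(\mathbb E^\star[U_L/W_L]\big)^{1/2}\big(\mathbb E^\star W_L\big)^{1/2}\le(1-u(\pi))^{1/2}.
$$

The loss of $\pi$ is at most that of $\pi^\star$ only if the product of $n$ independent copies of $\sqrt{U_L}$ is at least one. Markov's inequality bounds this probability by $e^{-nu(\pi)/2}$.

*Case (N).* For one demonstration, let $X$ be the loss of $\pi^\star$ minus the loss of $\pi$. Let $V$ count the recorded states at which the two policies differ. Only those states contribute to $X$. Each contributes $-1$ with conditional probability at least $7/8$, and at most $1$ otherwise.

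Since $\frac78\cdot\frac13+\frac18\cdot3=\frac23$, iterated conditioning gives $\mathbb E[3^X(3/2)^V]\le1$. By Cauchy–Schwarz,

$$
\mathbb E\,3^{X/2}\le\big(\mathbb E(2/3)^V\big)^{1/2}\le\big(1-\tfrac13\mathbb P(V\ge1)\big)^{1/2}.
$$

For $t\le L$, restrict the law of the first $t$ demonstrated states to the event that no earlier error occurred. The restricted measure dominates $(1-p)^{t-1}$ times the law of these states under $\pi^\star$. Summing over the time of the first disagreement gives $\mathbb P(V\ge1)\ge u(\pi)$. Markov's inequality for the product of $n$ copies of $3^{X/2}$ gives the bound $e^{-nu(\pi)/6}$. $\blacksquare$

**Lemma B.2 (From flags to total variation).** Let $y=\mathbb P^\star(T_\pi\le\sigma)$. The total variation distance between the laws of $(z_1,\dots,z_\sigma)$ under $\pi$ and $\pi^\star$ equals $y$ in case (N), and is at most $5\sqrt y$ in case (E).

*Proof.* The distance equals $\mathbb E^\star(1-U_\sigma^2)_+$. In case (N), $U_\sigma=\mathbf 1\{T_\pi>\sigma\}$, which proves the claim.

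In case (E), condition on $z_1,\dots,z_{t-1},s_t$. Abbreviate $U=U_{t-1}$, $W=W_{t-1}$ and $\phi=\phi(s_t)$. The conditional mean of $U_t$ is $U(1-\phi)$, and that of $U_t^2$ is at most $U^2$. Hence the conditional mean of $W_t(1-U_t)^2$ is at most

$$
\begin{aligned}
W(1-\phi)\big[(1-U)^2+2U\phi\big]&\le W(1-U)^2+W\phi\,\big[2U-(1-U)^2\big]\\
&\le W(1-U)^2+3W\phi .
\end{aligned}
$$

We have $W\phi=W_{t-1}-W_t$ and $y=\mathbb E^\star(1-W_\sigma)$. Summing over $t\le\sigma$ gives $\mathbb E^\star[W_\sigma(1-U_\sigma)^2]\le3y$. Finally,

$$
(1-U_\sigma^2)_+\le(1-W_\sigma)+2W_\sigma|1-U_\sigma| ,
$$

so the distance is at most $y+2\sqrt{3y}\le5\sqrt y$. $\blacksquare$

*Proof of Theorem 4.2.* Let $\omega=\eta/\ell\le1/4$. By (1), $p\le1/8$ and $1-p\ge1-\omega/2\ge(1+\omega)^{-1}$. Also $\log(1+\omega)\ge\omega/2$. On the event of Lemma B.1,

$$
\mathbb E^\star(1+\omega)^{-T_{\hat\pi}}\le u(\hat\pi)+(1+\omega)^{-L}\le\frac1{2\Psi}+\frac1{2\Psi}=\frac1\Psi .
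$$

For every $H$, Theorem 4.1 gives

$$
\mathbb P^\star(T_{\hat\pi}\le\sigma)\le3e^{(1+\eta)B}\,\Psi^{-(1-2/\ell)}=\varepsilon_0 .
$$

Lemma B.2 completes the proof. $\blacksquare$

## C Proofs of Proposition 4.3, Corollary 4.4 and Theorem 4.6

*Proof of Proposition 4.3.* (i) Let $\nu=\max_{1\le t\le H}f_t$. On $\{\nu>0\}$, put $y_t=f_t/\nu\in[0,1]$ and $Y_t=\sum_{u=1}^ty_u$. Dropping $f_0$ from the denominator gives

$$
\beta_t\le\int\nu\,\frac{y_t^2}{\ell y_t+Y_{t-1}}\le\int\nu\,\frac{y_t}{\ell+Y_{t-1}}\le\int\nu\,\frac{y_t}{\ell-1+Y_t}.
$$

Comparing the sum over $t$ with an integral yields $\Gamma_H\le\int\nu\log(1+Y_H/(\ell-1))$. Since $\int\nu Y_H=H$, the bound follows from Jensen's inequality and the monotonicity of $C\mapsto C\log(1+a/C)$ for $a>0$. The statement about dimension is Lemma E.1.

(ii) Let $V=\ell f_t/(\ell f_t+\sum_{u<t}f_u)\in[0,1]$. Then $PV(z_t)=\ell\beta_t$, and

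$$
\sum_{1\le u<t}(PV(z_u))^2\le\int V^2\sum_{u<t}f_u\le\ell^2\beta_t .
$$

Cauchy–Schwarz gives $1=(\int f_t)^2\le\beta_t(\ell+t)$, so $H^2\ell^2\beta_t\ge H\ge\lambda_{\rm ED}$. Both $P(HV)$ and $0$ belong to $\mathcal F$. Therefore

$$
D_t^2\ge\frac{H^2\ell^2\beta_t^2}{H^2\ell^2\beta_t+\lambda_{\rm ED}}\ge\frac{\beta_t}{2}.
$$

As $\beta_t\le1$, summing over $t$ proves the claim. $\blacksquare$

*Proof of Corollary 4.4.* Take $B=C\log(1+H/(C(\ell-1)))$. By Proposition 4.3, $\sigma=H$ with probability at least $1-\varepsilon$ under $\pi^\star$. Coupling the stopped trajectories then turns Theorem 4.2 into a bound of $2\varepsilon$ for full episodes. It remains to check (1).

For (a), choose $\ell=4$ and $\eta=1$.

For (b), choose $\eta=1/\log K$ and $\ell=L/\log^3K\ge\log K$. For large $K$, we have $B\le C\log(1+2K\log^3K)$, so $\log\Psi\le(C+o(1))\log K$. The length required by (1) is $2L\log(2\Psi)/\log^2K=o(L)$. $\blacksquare$

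*Proof of Theorem 4.6.* Work on the event of Theorem 4.2. The policies $\pi_{\rm out}$ and $\pi^\circ$ use the same rule after $\sigma$, so their full episodes are within total variation distance $\varepsilon$. Since $0\le R+\lambda\Gamma_H\le1+\lambda H/\ell$,

$$
J(\pi_{\rm out})\ge J(\pi^\circ)-\varepsilon(1+\lambda H/\ell).
$$

The policies $\pi^\circ$ and $\pi^\star$ agree through step $\sigma$. Hence

$$
J(\pi^\circ)\ge J(\pi^\star)+\lambda\Delta-\mathbb P_{\pi^\star}(\sigma<H).
$$

The event $\sigma<H$ implies $\Gamma_H>B$. By Markov's inequality, its probability is at most $\mathbb E_{\pi^\star}\Gamma_H/B\le J(\pi^\star)/(\lambda B)$. This proves (2).

For (3), let $G=R\,\mathbf 1\{\sigma=H\}+\mathbf 1\{\sigma<H\}$. This is a $[0,1]$-valued function of the stopped trajectory, and $R\le G\le R+\Gamma_H/B$. Therefore

$$
\mathbb E_{\pi^\star}R\le\mathbb E_{\pi_{\rm out}}G+\varepsilon\le\mathbb E_{\pi_{\rm out}}R+\lambda\,\mathbb E_{\pi_{\rm out}}\Gamma_H+\varepsilon .\qquad\blacksquare
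$$

## D Proofs of the Lower Bounds

*Proof of Theorem 5.1.* Set $\theta=(16\varepsilon)^{1/M}\le1$ and $q=\theta M/H$.

*Construction.* The states are phases $0,\dots,M-1$ and questions $1,\dots,m$, and the actions are $0$ and $1$. From phase $i$, the chain stays put with probability $1-q$ and advances with probability $q$. An advance leads to phase $i+1$, or to a uniformly random question if $i=M-1$. The initial law and the transition law from each question both equal the transition law from phase $0$. Thus there are at most $M$ distinct next-state laws.

For $b\in\{0,1\}^m$, the policy $\pi_b$ plays $b_j$ at question $j$ and $0$ elsewhere. At each step, the demonstrator loses its life with probability $p$ and otherwise follows $\pi_b$. Let $R_b$ indicate that the episode reaches a question and answers the first one as $\pi_b$ does.

*Information in the demonstrations.* A demonstration contains $\Lambda=\min(L,G)$ actions other than $\bot$, where $\mathbb P(G\ge t)=(1-p)^t$. Given $\Lambda$, the number of advances leading to those $\Lambda$ states is $A\sim\operatorname{Bin}(\Lambda,q)$. The demonstration answers $\lfloor A/M\rfloor\le\binom AM$ questions.

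We have $\binom LM\le(eL/M)^M$, and $\mathbb E\binom GM=((1-p)/p)^M$ when $p>0$. Consequently,

$$
\mathbb E\binom AM=q^M\,\mathbb E\binom\Lambda M\le q^M\min\{eL/M,\ 1/p\}^M=16\varepsilon\,x^{-M}.
$$

The $n$ demonstrations therefore reveal at most $m/2$ coordinates of $b$ in expectation.

*Loss of the learner.* Let $w=\mathbb P(\operatorname{Bin}(H,q)\ge M)$ be the probability that an episode reaches a question. Lemma E.2 gives $w\ge8\varepsilon$.

Draw $b$ uniformly. Conditionally on being reached, the first question of the learner's episode is uniform and independent of the demonstrations. It is unrevealed with probability at least $1/2$, and in that case the answer is wrong with probability $1/2$.

The loss $\mathbb E_{\pi_b}R_b-\mathbb E_\pi R_b$ thus lies in $[0,w]$ and has mean at least $w/4$. It exceeds $w/8\ge\varepsilon$ with probability at least $1/7$. The same then holds for some fixed $b$. $\blacksquare$

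*Proof of Corollary 5.2.* In the instance above, Proposition 4.3 gives $\Gamma_H\le M\log(1+H/(M(\ell-1)))$ on every trajectory.

(i) For the stated $B$ we have $\sigma=H$, so the conclusion of Theorem 4.2 would bound the loss by $\varepsilon$. Put $x_0=pH/M\ge1$. Then

$$
e^{B/M}=1+\frac{2\ell x_0}{\eta(\ell-1)}\le1+\frac{8x_0}{3\eta}\le\frac{4x_0}{\eta}.
$$

Hence $x^M\ge x_0^M\ge(\eta/4)^Me^B$, and Theorem 5.1 applies.

(ii) Here $x\ge2$ and $\Gamma_H\le M\log(19/3)\le2M$. Thus $\kappa J(\pi^\star)\le\kappa(1+2\lambda M)\le1/32$. The law of $\Gamma_H$ does not depend on the policy, so the stated guarantee would bound the loss in $R$ by $1/16$. Apply Theorem 5.1 with $\varepsilon=1/16$. $\blacksquare$

## E Auxiliary Lemmas

**Lemma E.1 (Barycentric spanner; Awerbuch & Kleinberg, 2008).** If probability densities $f_1,\dots,f_H$ span a space of dimension $d$, then $\int\max_tf_t\le d$.

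*Proof.* Choose $d$ of the densities whose determinant, in a fixed basis of the span, has the largest absolute value. By Cramer's rule, each $f_t$ is a combination of these with coefficients in $[-1,1]$. Their sum therefore dominates every $f_t$ almost everywhere, and it has integral $d$. $\blacksquare$

**Lemma E.2.** For integers $1\le M\le H$ and $\theta\in[0,1]$,

$$
\mathbb P\big(\operatorname{Bin}(H,\theta M/H)\ge M\big)\ge\theta^M/2 .
$$

*Proof.* A binomial variable with integer mean has that mean as a median (Kaas & Buhrman, 1980). So $H$ trials with success probability $M/H$ produce at least $M$ successes with probability at least $1/2$. Retain each success independently with probability $\theta$. The number retained is $\operatorname{Bin}(H,\theta M/H)$, and the first $M$ successes are all retained with probability $\theta^M$. $\blacksquare$
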